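\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{infthm}[lem]{Informal Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\trim}{\mathcal{A}_{\mathsf{trim}}}
\newcommand{\soft}{\mathcal{A}_{\mathsf{soft}}}

\begin{document}
\title{Model-Agnostic Private Prediction via a Trimmed Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

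\begin{abstract}
Bassily, Thakkar and Thakurta (2018) showed how to answer $m$ online soft-label queries with differential privacy, using any on-average stable learner as a black box. Their sample overhead is about $\sqrt T/\eps$, where $T$ bounds the number of queries on which the learner is not confident. We give a short proof of this theorem through a simpler algorithm: clip the predictions of an ensemble, release their trimmed mean with Gaussian noise, and stop if a running total crosses one random threshold. Privacy follows from writing down the density of the transcript. No histogram, shifted partition, restarted test or composition theorem is needed. We obtain the stated accuracy, including its constants, with a smaller sample overhead. The same aggregator also gives their bounds for label-private PAC learning.
\end{abstract}

\section{Introduction}

A private training set $D$ is to be used to predict the labels of public points $x_1,\dots,x_m$, which arrive one at a time. Each prediction is a score in $[0,1]$, and the only access to the learning problem is through a non-private learner $\cB$. The usual approach trains $k$ copies of $\cB$ on disjoint chunks of $D$ and aggregates their predictions privately \cite{NRS07,PAEGT17}. If every query is charged to the privacy budget, this takes $k\approx\sqrt m/\eps$ chunks.

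The main theorem of Bassily, Thakkar and Thakurta \cite[Section 5]{BTT18} replaces $m$ by $T$, a bound on the number of queries whose expected prediction is far from both $0$ and $1$. Its proof has several layers. A distance-to-instability test releases the mode of a histogram. The test is placed inside the sparse vector technique, which restarts after each failure and obtains $\sqrt T$ from advanced composition. Scores are then discretized into bins. Since a cluster of scores can straddle two bins, each failed test is repeated on a shifted partition. We show that this structure can be replaced by a bound on one Euclidean norm.

\paragraph{Algorithmic idea:} Stability puts most predictions for a query within some distance $\rho$ of their expectation. Clip all predictions away from $0$ and $1$. On a confident query, most of the clipped predictions now \emph{coincide}, so changing one model does not move their trimmed mean at all. On any other query it moves the trimmed mean by $O(\rho/k)$. The vector of all $m$ trimmed means therefore moves by $O(\rho\sqrt T/k)$ in Euclidean norm. Gaussian noise of size $\rho$ hides this change once $k\approx\sqrt T/\eps$. The algorithm treats all queries alike, and never tests which of them are the confident ones.

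\paragraph{Our Techniques:} Privacy must also hold on datasets where the predictions do not cluster. So we keep running sums of squared interquantile ranges, and halt before they become too large. The halting time has an explicit distribution. The density of a transcript is one such probability times a product of Gaussian densities, and we compare each factor directly on neighboring datasets.

\subsection{Our Contributions}

\paragraph{A short proof of the soft-label theorem.} We prove the following, counting the analysis of privacy as part of the proof.

\begin{infthm}[Corresponding to Theorem~\ref{thm:main}]
Let $\cB$ be $\alpha$-on-average stable on samples of size $n'$, with consistent randomization. Suppose that its expected prediction lies in $[\nu,1-\nu]$ for at most $T$ of the $m$ queries. For $\eps\le1$, there is an efficient online $(\eps,\delta)$-differentially private algorithm that uses
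\[
n'\cdot O\left(\frac{\sqrt{T\log(3m/\beta)\log(2/\delta)}+\log(6m/\beta\delta)}{\eps}\right)
\]
examples and, with probability at least $1-\beta$, answers every query to within $8\alpha\sqrt{2n'}+\nu/2$ of the expected prediction.
\end{infthm}

The proof consists of Section~\ref{sec:agg} and the proof of Theorem~\ref{thm:main}. It imports only textbook probability inequalities. The guarantee is that of \cite{BTT18}, but the algorithm is different. Some change is necessary, because the original algorithm does not quite attain the constant $8$ stated for it. We explain this, and compare the parameters exactly, at the end of Section~\ref{sec:soft}.

\paragraph{Label-private learning.} Section~\ref{sec:pac} derives the realizable and agnostic sample bounds of \cite{BTT18} from the same aggregator. The main theorem does not depend on that section.

\subsection{Comparison with Relevant Prior Work}

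\paragraph{Later analyses of ensemble prediction:} Liu, Zhu, Chaudhuri and Wang \cite{LZCW21} give a concise treatment of the binary learning results of \cite{BTT18} and improve their rates. They also show that, with empirical risk minimization, Gaussian noise on the vote count is enough for learning. We claim no improvement on those results. Cohen and Lyu \cite{CL23} give a general way to charge only for uncertain answers. It uses composition over the charged answers, and it pays for $\Omega(\log(1/\delta))$ of them even when $T$ is smaller. We know of no earlier proof of the soft-label theorem other than the original one.

\paragraph{Trimmed means and concentrated queries:} Dwork and Lei \cite{DL09} release a trimmed mean after privately testing a sensitivity bound derived from an interquantile range. Bun and Steinke \cite{BS19} study its smooth sensitivity. The use of order statistics in Lemma~\ref{lem:inter} is standard in this line of work. The closest algorithm to ours is that of Asi and Liu \cite{AL23}, who answer adaptive concentrated queries using Gaussian noise and a single run of AboveThreshold. They test each query against a common radius and remove outliers at random, and their noise grows with the total number of queries. We test the \emph{cumulative} squared spread. Together with clipping, this is what replaces $m$ by $T$.

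\paragraph{Other borrowed ideas:} Our halting time has the law of AboveThreshold with Gumbel noise, whose closed form is in Durfee \cite[Lemma 3.3]{Dur23}; see also \cite{CNN22}. We sample that law with one uniform variable. The exponential moment bound for Gaussian privacy loss is familiar from concentrated differential privacy and privacy filters \cite{BS16,FZ21}. The use of the Efron--Stein inequality comes from \cite{BTT18}. Section~\ref{sec:pac} follows the knowledge transfer scheme of \cite{PAEGT17,BTT18}, with Markov's inequality applied to the votes as in \cite{DF18}.

\section{Background and Preliminaries}

Examples lie in $\cX\times\{0,1\}$, and logarithms are natural. Two datasets are \emph{neighbors} if they differ in one example. Our algorithms split the data into chunks, and we use only the fact that neighbors differ in at most one chunk. Thus inserting an example into a chunk, or deleting one from it, is covered too.

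\begin{defn}[Differential privacy \cite{DMNS06,DKMMN06}]
An online algorithm is $(\eps,\delta)$-differentially private if, for every adaptive strategy for choosing queries, its transcripts $\omega,\omega'$ on any two neighbors satisfy $\Pr[\omega\in S]\le e^\eps\Pr[\omega'\in S]+\delta$ for all measurable $S$.
\end{defn}

This inequality is preserved by post-processing, and by averaging over coins that are independent of the data. If $\omega,\omega'$ have densities $p,p'$, it follows from
\begin{equation}\label{eq:crit}
\Pr_{\omega\sim p}\left[p(\omega)>e^\eps p'(\omega)\right]\le\delta,
\end{equation}
by splitting $S$ according to whether $p\le e^\eps p'$.

Besides the inequalities of Markov and Chebyshev, we use three standard facts (see \cite{BLM13}).
\begin{itemize}
\item \emph{Gaussian tail.} If $Z\sim N(0,1)$ and $z\ge0$, then $\Pr[|Z|\ge z]\le e^{-z^2/2}$.
\item \emph{Hoeffding.} If $X$ is a sum of $k$ independent indicators and $z\ge 0$, then $\Pr[X\ge\E X+z]\le e^{-2z^2/k}$.
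\item \emph{Efron--Stein} \cite{Ste86}. Let $D$ have independent entries, and let $D^{(j)}$ be $D$ with its $j$-th entry redrawn independently. For bounded $F$, $\Var\,F(D)\le\frac12\sum_j\E\,(F(D)-F(D^{(j)}))^2$.
\end{itemize}

\section{Privately Answering Concentrated Online Queries}\label{sec:agg}

Fix $\eps>0$, $\beta,\delta\in(0,1)$ and integers $m,T\ge1$. Put $\Lambda=\log(2/\delta)$, $G=\log(3m/\beta)$ and
\begin{equation}\label{eq:t}
t=\left\lceil\max\left\{6G,\ \ \frac{6(G+\Lambda)}{\eps},\ \ \frac{4\sqrt{TG(4\Lambda+\eps)}}{\eps}\right\}\right\rceil .
\end{equation}
The aggregator receives $5t$ functions $f_1,\dots,f_{5t}:\cX\to\re$. For a query $x$, let $v_1\le\dots\le v_{5t}$ be their values at $x$ in sorted order. Define the \emph{trimmed mean} and the \emph{spreads} by
\[
a(x)=\frac1t\sum_{j=2t+1}^{3t}v_j,\qquad\qquad w_j(x)=v_{5t+1-j}-v_j\quad(1\le j\le 2t).
\]

\begin{algorithm}[ht]
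\caption{$\trim$: Online query release via a trimmed mean}\label{alg:trim}
\begin{algorithmic}[1]
\REQUIRE functions $f_1,\dots,f_{5t}$, radius $\rho>0$, online queries $x_1,\dots,x_m$
\STATE $s\leftarrow 2\rho\sqrt{T(8\Lambda+2\eps)}/(t\eps)$ and $U_0\leftarrow1$. Draw $\xi$ uniformly from $(0,1)$.
\FOR{$\ell=1,\dots,m$}
\STATE $c_\ell\leftarrow$ the number of $j\in[2t]$ with $\sum_{i\le\ell}w_j(x_i)^2\le4\rho^2T$
\STATE $u_\ell\leftarrow(2/\delta)\,e^{-\eps c_\ell/6}$ and $U_\ell\leftarrow U_{\ell-1}+u_\ell$
\STATE \textbf{If} $U_\ell>1/\xi$, \textbf{then} halt, \textbf{else} output $\hat a_\ell=a(x_\ell)+sZ_\ell$, with a fresh $Z_\ell\sim N(0,1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A query costs $5t$ function evaluations, one sort and an update of $2t$ running sums. Below, a prime marks a quantity computed after one of the functions $f_j$ has been replaced arbitrarily.

\begin{lem}[Effect of changing one function]\label{lem:inter}
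For any queries $x_1,\dots,x_\ell$ we have $|c_\ell-c'_\ell|\le1$. If $c_\ell\ge1$, then $\sum_{i\le\ell}(a(x_i)-a'(x_i))^2\le4\rho^2T/t^2$.
\end{lem}

\begin{proof}
Replacing one value shifts each order statistic by at most one position: $v_{j-1}\le v'_j\le v_{j+1}$ for $1<j<5t$. Hence $w'_{j+1}\le w_j$. So whenever $j<2t$ is counted in $c_\ell$, the index $j+1$ is counted in $c'_\ell$. This gives $c'_\ell\ge c_\ell-1$, and the first claim follows by symmetry.

Summing the same inequalities over $2t<j\le3t$ gives $|a-a'|\le(v_{3t+1}-v_{2t})/t\le w_j/t$ for every $j\in[2t]$. For the second claim, take any $j$ counted in $c_\ell$.
\end{proof}

\begin{thm}[Privacy guarantee for $\trim$]\label{thm:priv}
Algorithm~\ref{alg:trim} is $(\eps,\delta)$-differentially private with respect to replacing one of its input functions.
\end{thm}

\begin{proof}
Fix the coins of the strategy that chooses the queries. A transcript is then a list $\omega=(\hat a_1,\dots,\hat a_L)$ with $0\le L\le m$, and it determines every query that was asked. For $L<m$, it is produced exactly when the noise variables take the corresponding values and $1/U_{L+1}<\xi\le1/U_L$. For $L=m$ the condition on $\xi$ is $\xi\le1/U_m$. So its density is $p(\omega)=\pi(\omega)g(\omega)$, where
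\[
\pi=\begin{cases}u_{L+1}/(U_LU_{L+1})&\text{if }L<m,\\ 1/U_m&\text{if }L=m,\end{cases}
\qquad\qquad
g=\prod_{\ell\le L}\frac{e^{-(\hat a_\ell-a(x_\ell))^2/2s^2}}{s\sqrt{2\pi_0}},
\]
and $\pi_0=3.14\ldots$ is the usual constant. By Lemma~\ref{lem:inter}, each $u_\ell$, and hence each $U_\ell$, is within a factor $e^{\eps/6}$ of its primed version. Thus $\pi\le e^{\eps/2}\pi'$ for every $\omega$.

Now draw $\omega$ by running the algorithm on the unprimed input. Let $\theta_\ell=(a(x_\ell)-a'(x_\ell))/s$ for $\ell\le L$, and $\theta_\ell=0$ for $\ell>L$. Then
\[
\log(g/g')=W+Q/2,\qquad\text{where } W=\sum_{\ell=1}^m\theta_\ell Z_\ell\ \text{ and }\ Q=\sum_{\ell=1}^m\theta_\ell^2 .
\]
With probability $1-\delta/2$ we have $\xi>\delta/2$. In that case either $L=0$, or $u_L\le U_L<2/\delta$ and so $c_L\ge1$. Either way, Lemma~\ref{lem:inter} gives $Q\le4\rho^2T/(ts)^2=\eps^2/(8\Lambda+2\eps)$.

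Each $\theta_\ell$ is determined by $\xi,Z_1,\dots,Z_{\ell-1}$. Integrating out $Z_m,\dots,Z_1$ in turn therefore gives $\E\,e^{\lambda W-\lambda^2Q/2}=1$ for every $\lambda$. Take $\lambda=4\Lambda/\eps$. By Markov's inequality, $W\le\Lambda/\lambda+\lambda Q/2$ with probability at least $1-\delta/2$. When both events hold,
\[
\log(g/g')\le\frac\Lambda\lambda+\frac{\lambda+1}{2}\,Q\le\frac\eps4+\frac\eps4 .
\]
So $p\le e^\eps p'$ with probability at least $1-\delta$, which is \eqref{eq:crit}.
\end{proof}

\begin{thm}[Utility guarantee for $\trim$]\label{thm:util}
Each noise term satisfies $\Pr[|sZ_\ell|\ge\rho]\le\beta/3m$. Moreover, fix the functions and the queries. Let $I_1,\dots,I_m$ be closed intervals of length at most $2\rho$, all but at most $T$ of which are single points. Suppose that, for each $\ell$, fewer than $t$ of the values $f_j(x_\ell)$ lie outside $I_\ell$. Then $a(x_\ell)\in I_\ell$ for all $\ell$, and Algorithm~\ref{alg:trim} halts early with probability at most $\beta/3$.
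\end{thm}

\begin{proof}
By \eqref{eq:t} we have $s^2\le\rho^2/2G$, so the first claim is the Gaussian tail bound. For the query $x_\ell$, the values $v_t,\dots,v_{4t+1}$ all lie in $I_\ell$. Hence $a(x_\ell)\in I_\ell$, and $w_j(x_\ell)$ is at most the length of $I_\ell$ for $t\le j\le2t$. It follows that $c_\ell\ge t$ for all $\ell$. The probability of halting early is therefore
\[
1-1/U_m\le U_m-1\le(2m/\delta)\,e^{-\eps t/6}\le\beta/3.\qedhere
\]
\end{proof}

\section{Private Binary Classification with Unlabeled Public Data}\label{sec:pac}

Let $\cH$ be a class of VC-dimension $V$, and let $\cD$ be a distribution on examples. Write $\err(h;\cD)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$ and $\gamma=\min_{h\in\cH}\err(h;\cD)$. Let $\Theta$ be any learner for $\cH$ with the standard sample bounds. That is, with probability $1-b$ it reaches excess error $\eta$ from $O((V+\log(1/b))/\eta^2)$ examples on every distribution, and from $\tilde O(V/\eta)$ examples on realizable ones. As in \cite{BTT18}, the parameters may depend on $\gamma$, and $\tilde O$ hides logarithmic factors and the dependence on $\eps$.

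\begin{cor}[Sample complexity of label-private learning]
Let $0<\beta\le\alpha<1$. There is an $(\eps,\delta)$-differentially private learner, efficient whenever $\Theta$ is, that outputs $\hat h\in\cH$ with $\err(\hat h;\cD)=O(\alpha+\gamma)$ with probability at least $1-\beta$. It uses $m=O((V+\log(1/\beta))/\alpha^2)$ public unlabeled points and $n=\tilde O(V^{3/2}/\alpha^{5/2})$ private examples, all drawn i.i.d.\ from $\cD$. If $\gamma=0$, then $n=\tilde O(V^{3/2}/\alpha^{3/2})$ suffices.
\end{cor}

\begin{proof}
Choose $m$ so that $\Theta$ has excess error $\alpha$ with probability $1-\beta/3$. Put $\kappa=\alpha+2\gamma$ and $T=\lceil10\kappa m+\log(6/\beta)\rceil$. Train $5t$ classifiers on disjoint chunks, each large enough to give error at most $\kappa$ with probability $1-\beta/30t$. Run $\trim$ on these classifiers and the public points, with $\rho=1/2$. Label $x_\ell$ by $\mathbf 1[\hat a_\ell>1/2]$, or by $0$ if the run has halted, and apply $\Theta$ to the labeled points. Privacy follows from Theorem~\ref{thm:priv}.

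Fix classifiers that all have error at most $\kappa$; this excludes probability at most $\beta/6$. Call an example \emph{contested} if at least $t$ classifiers err on it. By Markov's inequality, a random example is contested with probability at most $5\kappa$. Give the public points their hidden labels $y_\ell$, and let $N$ count the contested ones. Then $\E\,e^N\le e^{10\kappa m}$, so $\Pr[N>T]\le\beta/6$. Apply Theorem~\ref{thm:util} with $I_\ell=[0,1]$ for contested examples and $I_\ell=\{y_\ell\}$ for the others. The run halts early with probability at most $\beta/6+\beta/3$.

Unless it halts early, $\Theta$ receives the pairs $(x_\ell,\tilde y_\ell)$, where $\tilde y_\ell=\mathbf 1[a(x_\ell)+sZ_\ell>1/2]$. Define these pairs for all $\ell$, regardless of halting. They are i.i.d.\ from some distribution $\tilde\cD$. Since $a(x)=y$ on uncontested examples, $\Pr[\tilde y_\ell\ne y_\ell]\le5\kappa+\beta/3$. The errors of any hypothesis under $\cD$ and $\tilde\cD$ differ by at most this amount. So, except with a further probability $\beta/3$,
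\[
\err(\hat h;\cD)\le\gamma+\alpha+2(5\kappa+\beta/3)\le21\gamma+12\alpha .
\]
The failure probabilities sum to $\beta$. Finally, $t=\tilde O(\sqrt{\kappa V}/\alpha)$ and $\kappa\ge\alpha$. A chunk has size $\tilde O(V/\kappa^2)$ in general, and $\tilde O(V/\alpha)$ when $\gamma=0$. Multiplying gives the bounds on $n$.
\end{proof}

When only labels are private, one obtains the public points by discarding the labels of $m$ further examples.

\section{Privately Answering Soft-Label Queries}\label{sec:soft}

Let $\cB$ be a learner that, given a sample $\hat D\sim\cD^{n'}$ and coins $r$, returns $h^{(r)}_{\hat D}:\cX\to[0,1]$. Its expected prediction is $\mu(x)=\E_{r,\hat D}\,h^{(r)}_{\hat D}(x)$. We use the three conditions of \cite{BTT18}.

\begin{defn}[Conditions on the learner]
The learner $\cB$ is \emph{$\alpha$-on-average stable} if, for every $x$,
\[
\frac1{n'}\sum_{j=1}^{n'}\E\left(h^{(r)}_{\hat D}(x)-h^{(r)}_{\hat D^{(j)}}(x)\right)^2\le\alpha^2 .
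\]
It has \emph{consistent randomization} if $\E_{\hat D}\,h^{(r)}_{\hat D}(x)=\mu(x)$ for all $r$ and $x$. It has \emph{$\nu$-weak quality} for $x$ if $\mu(x)<\nu$ or $\mu(x)>1-\nu$.
\end{defn}

Let $\alpha>0$ and $\nu\ge0$, and put $\rho=2\alpha\sqrt{2n'}$.\footnote{The degenerate case $\alpha=0$ also works, with $\rho=s=0$. Each prediction then equals $\mu(x)$ almost surely, and no noise is added. In the proof of Theorem~\ref{thm:priv}, $\xi>\delta/2$ forces $a=a'$ on all answered queries, so the two probabilities of the transcript are just $\pi$ and $\pi'$.} We assume $\nu+2\rho<1/2$. This is weaker than the requirement in \cite{BTT18} that the bin width $\nu+8\rho$ be at most $1/2$. Let $\Pi$ map a real number to the nearest point of $[\nu+\rho,\,1-\nu-\rho]$.

\begin{algorithm}[ht]
\caption{$\soft$: Private soft-label prediction}\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE dataset $D$ of size $kn'$ with $k\ge5t$, learner $\cB$, online queries $x_1,\dots,x_m$
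\STATE Run $\cB$ with independent coins on $5t$ disjoint chunks of size $n'$, obtaining $h_1,\dots,h_{5t}$.
\STATE Run $\trim$ on $\Pi\circ h_1,\dots,\Pi\circ h_{5t}$ with radius $\rho$. When it returns $\hat a_\ell$, output
\[
\hat s(x_\ell)=\begin{cases}\nu/2&\text{if }\hat a_\ell\le\nu+2\rho,\\ 1-\nu/2&\text{if }\hat a_\ell\ge1-\nu-2\rho,\\ \hat a_\ell&\text{otherwise.}\end{cases}
\]
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main theorem]\label{thm:main}
Let $t$ be as in \eqref{eq:t} and let $k\ge5t$. Algorithm~\ref{alg:soft} is $(\eps,\delta)$-differentially private for every learner $\cB$.

Suppose further that $D\sim\cD^{kn'}$ and that $\cB$ is $\alpha$-on-average stable with consistent randomization. Fix queries $x_1,\dots,x_m$ such that $\cB$ has $\nu$-weak quality for at least $m-T$ of them. Then, with probability at least $1-\beta$, all $m$ queries are answered and
\[
|\hat s(x_\ell)-\mu(x_\ell)|\le8\alpha\sqrt{2n'}+\nu/2\qquad\text{for every }\ell\in[m].
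\]
\end{thm}

\begin{proof}
Once the coins of $\cB$ are fixed, changing one example changes at most one $h_j$. So privacy follows from Theorem~\ref{thm:priv}.

Write $\mu_\ell=\mu(x_\ell)$. For each value of the coins, $h_j(x_\ell)$ has mean $\mu_\ell$. Applying Efron--Stein and then averaging over the coins gives $\E(h_j(x_\ell)-\mu_\ell)^2\le n'\alpha^2/2=\rho^2/16$. Hence $h_j(x_\ell)$ falls outside $J_\ell=[\mu_\ell-\rho,\mu_\ell+\rho]$ with probability at most $1/16$, independently over $j$. By Hoeffding's inequality, $t$ or more of the $5t$ values do so with probability at most $e^{-2(11t/16)^2/5t}\le e^{-t/6}\le\beta/3m$.

The interval $I_\ell=\Pi(J_\ell)$ has length at most $2\rho$, and it is a single point when $\cB$ has $\nu$-weak quality for $x_\ell$. So the hypothesis of Theorem~\ref{thm:util} holds with probability at least $1-\beta/3$. By that theorem and a union bound, with probability at least $1-\beta$ every query is answered and
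\[
|\hat a_\ell-\Pi(z_\ell)|\le\rho\qquad\text{for some }z_\ell\in J_\ell .
\]

If $\hat a_\ell\le\nu+2\rho$, then $\Pi(z_\ell)\le\nu+3\rho<1-\nu-\rho$, and so $z_\ell\le\nu+3\rho$. Thus $\mu_\ell\in[0,\nu+4\rho]$, and the answer $\nu/2$ has error at most $4\rho+\nu/2$. The case $\hat a_\ell\ge1-\nu-2\rho$ is symmetric. In the remaining case $\Pi(z_\ell)$ is interior to the clipping interval, so it equals $z_\ell$ and the error is at most $2\rho$. Since $4\rho=8\alpha\sqrt{2n'}$, the theorem follows.
\end{proof}

\paragraph{Comparison with the parameters in \cite{BTT18}.} The number of chunks used there is
\[
K=136R,\qquad R=\frac{\Gamma\sqrt{2T\Lambda}}{\eps},\qquad\Gamma=\log\frac{8mT}{\min(\beta,\delta)} .
\]
Theorem~\ref{thm:main} applies with $k=K$ whenever $\eps\le1$, and more generally whenever $K\ge72\log(2m/\beta)$ and $\eps\le100\Lambda$. No range for $\eps$ is stated in \cite{BTT18}, but its utility proof uses the first of these inequalities, and the composition bound behind its noise scale needs the second. To check the claim, note that $\Gamma\ge\max\{G,\Lambda,2\}$ and $2T\Lambda\ge1$. Five times the three terms of \eqref{eq:t} are then at most $48\log(2m/\beta)$, $60R$ and $20\sqrt{26}\,R$, respectively. Each of these is at most $3K/4$. Since $K\ge20$, we get $5t\le3K/4+5\le K$.

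\paragraph{The constant for the original algorithm.} The histogram algorithm of \cite{BTT18} can return the midpoint of a bin adjacent to the one containing $\mu(x)$. In that case its analysis gives $12\alpha\sqrt{2n'}+\nu/2$, and the stated bound can fail.

For example, take $m=T=\eps=1$, $\beta=1/4$, $\nu=0$ and $\alpha=1/(32\sqrt{2n'})$, so that the bins are $[0,\frac12)$ and $[\frac12,1]$. Let $\cB$ predict $\frac12-\alpha$ if all its training labels are $1$, and $\frac12$ otherwise. This learner is deterministic and $\alpha$-on-average stable. If the label $1$ has tiny positive probability, then $\mu(x)<\frac12$, yet with probability close to one all predictions fall in the upper bin. The first stability test then passes with probability at least $\frac12$, and the output is $\frac34$. Its error exceeds $\frac14=8\alpha\sqrt{2n'}$. Theorem~\ref{thm:main} shows that the guarantee itself is achievable as stated.

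\end{document}
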